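# When Is Full Information the Best Public Signal in Congestion Games with Uncertain Offsets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobility service that observes random traffic conditions can publish what it knows, or it can withhold part of it to steer the equilibrium. We study this choice for public signals in non-atomic congestion games. Each cost is a fixed, continuous, strictly increasing delay function plus a state-dependent offset. For single-commodity networks with affine costs, Griesbach, Hoefer, Klimm, and Koglin proved that full information revelation is always optimal exactly on series-parallel graphs. We extend this characterization to any number of commodities, arbitrary strategy sets, and every class of delay functions closed under positive scaling. If some commodity has two inclusion-minimal strategies, then full revelation is always optimal if and only if all delay functions are concave and the minimal strategies form serial compositions of series-parallel blocks that are pairwise equal or disjoint. For these strategy sets, we also find the exact worst-case loss of full revelation under polynomial delays with non-negative coefficients and degree at most $p\ge2$. It equals the price of anarchy for degree $p-1$, which improves on the known guarantee of the price of anarchy for degree $p$.

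## 1 Introduction

Drivers choose their routes without knowing exactly how long each road will take. Navigation services often know more, because they observe accidents, weather, and closures as they occur. What a service announces changes the beliefs of the drivers, and with them the traffic equilibrium. Since equilibria are inefficient, a service that wants to minimize total travel time may do better by keeping some observations to itself.

Bayesian persuasion is the standard model of this situation. A principal commits to a randomized rule that maps the state of nature to a public signal. The agents see the signal, update their beliefs, and settle in a Wardrop equilibrium for the expected costs. Even for affine costs with state-based offsets, it is NP-hard to approximate the best rule within a factor below $4/3$ (Bhaskar et al. 2016). The simplest rule, *full information revelation*, announces the state. It needs no optimization and no knowledge of the prior, so it is useful to know when nothing is lost by adopting it.

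Griesbach, Hoefer, Klimm, and Koglin (2022) settled this for single-commodity networks with affine costs and state-based offsets. There, full revelation is always optimal if and only if the network is series-parallel. They also showed by example that it can fail on two parallel edges once there is a second commodity or the costs are quadratic. Traffic models, however, usually have many commodities and non-linear costs, such as the quartic functions of the Bureau of Public Roads (BPR). We therefore ask exactly which strategy sets and cost functions make full revelation optimal, and how much it loses when the costs are polynomials.

### 1.1 Our Contribution

We consider non-atomic congestion games with arbitrary strategy sets and costs $c_e^\theta(x)=g_e(x)+b_e^\theta$. The delay function $g_e$ is continuous and strictly increasing with $g_e(0)=0$, and only the offset $b_e^\theta\ge0$ depends on the state $\theta$. All signals are public.

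In Section 3, we fix the strategy sets, demands, and delay functions. We give a necessary and sufficient condition for full revelation to be optimal for all offsets and priors (Theorem 1). For linear delays, it asks that certain faces of the load polytope contain their minimum-energy points (Corollary 1). In the Braess network, for example, it becomes a single inequality between four slopes.

Our main result is the characterization in Section 4 (Theorem 3). Let $\mathcal G$ be a non-empty class of delay functions that is closed under positive scaling, and suppose that some commodity has two inclusion-minimal strategies. Full revelation is optimal for all demands, delays from $\mathcal G$, offsets, and priors if and only if

1. every function in $\mathcal G$ is concave, and
2. the minimal strategies of each commodity form a serial composition of series-parallel blocks, where any two blocks are equal or disjoint.

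We call such strategy sets *aligned series-parallel*. When both conditions hold, full revelation is best for all commodities simultaneously. When one fails, there is an instance with two equally likely states in which sending no signal is strictly better. The theorem of Griesbach et al. (2022) is the case of one commodity, path strategies, and linear delays.

Section 5 treats polynomial delays with non-negative coefficients and degree at most $p\ge2$. The best earlier guarantee we know for full revelation is the price of anarchy $\alpha_p$. On aligned series-parallel strategy sets, we show that the worst-case ratio between full revelation and an optimal scheme is exactly $\alpha_{p-1}$ (Theorem 4).

| Degree $p$ | 2 | 3 | 4 (BPR) |
|---|---|---|---|
| Earlier guarantee $\alpha_p$ | 1.626 | 1.896 | 2.151 |
| Tight ratio $\alpha_{p-1}$ | 4/3 | 1.626 | 1.896 |

### 1.2 Related Work

**Bayesian Persuasion in Congestion Games.** The link between optimal signals and the curvature of the principal's objective is classical (Kamenica and Gentzkow 2011). The closest work to ours is that of Griesbach et al. (2022). They prove concavity of the equilibrium cost by comparing its affine pieces, which requires affine costs. Griesbach et al. (2024) obtain the same series-parallel characterization when the demand is unknown. Lindsey et al. (2014) compare full and zero information on two routes, and already point to the role of the curvature of the costs. Private signals are studied by Zhu and Savla (2022) and Ambrogio et al. (2025), among others.

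**Price of Anarchy.** Roughgarden (2003) determined $\alpha_p$. Nachbar and Xu (2021) show that the price of anarchy bounds the loss of full revelation. They attain this bound in a two-commodity network, which is not aligned series-parallel. Our upper bound sums an inequality over the resources, in the manner of Correa et al. (2008), but it uses a different reference flow and an additional potential term.

**Braess's Paradox.** Milchtaich (2006) characterized the undirected single-commodity networks that are immune to the paradox, and Chen et al. (2016) treated several commodities. For networks, our condition has the same form as theirs. For general strategy sets the two questions have different answers. Matroids are immune (Fujishige et al. 2017), yet full revelation can fail on a three-element matroid (Example 3). Chen et al. (2026) characterize immunity for arbitrary strategy sets. They work with faces exposed by positive weights and with the response of the equilibrium cost on such a face, and both also appear in our analysis.

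**Read-Once Functions.** Our necessity proof uses the characterization of read-once Boolean functions by Gurvich (1977); see also Karchmer et al. (1993).

## 2 Model and Preliminaries

Let $E$ be a finite set of resources and $R$ a finite set of commodities. Commodity $i$ has a demand $d_i>0$ and a non-empty family $\mathcal S_i$ of non-empty subsets of $E$, its *strategies*. We call $\mathcal S=(\mathcal S_i)_{i\in R}$ the *structure*. In a *network structure*, $E$ is the edge set of a directed graph and $\mathcal S_i$ consists of all simple $s_i$–$t_i$ paths.

A *delay function* is a continuous, strictly increasing function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanishes at $0$. Each resource $e$ has a delay function $g_e$, and we call $(\mathcal S,d,g)$ a *game*. Given offsets $b\in\mathbb R^E_{\ge0}$, resource $e$ has cost $g_e(x_e)+b_e$ at load $x_e$. In a *Wardrop equilibrium*, every commodity uses only its cheapest strategies.

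A strategy that properly contains another strategy of the same commodity is never used in equilibrium, since its additional resources would then have positive cost. Deleting such strategies does not change the equilibria. *We assume throughout that no member of $\mathcal S_i$ contains another.*

We write $\chi_S$ for the incidence vector of $S$, $q(S)=\sum_{e\in S}q_e$, and $g(x)=(g_e(x_e))_{e\in E}$. Inequalities between vectors, including strict ones, hold in every coordinate. The feasible load vectors form the polytope
$$Q=\sum_{i\in R}d_iP_i,\qquad\text{where } P_i=\operatorname{conv}\{\chi_S:S\in\mathcal S_i\}.$$
For $q\in\mathbb R^E$, let $\mathcal S_i(q)$ be the set of strategies $S\in\mathcal S_i$ that minimize $q(S)$, and let $F_i(q)$ be the convex hull of their incidence vectors. We set
$$h(q)=\min_{v\in Q}q\cdot v,\qquad F(q)=\operatorname*{arg\,min}_{v\in Q}q\cdot v=\sum_{i\in R}d_iF_i(q).$$

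**Proposition 1** (Beckmann et al. 1956)**.** *For every $b\ge0$, Wardrop equilibria exist and have a common load vector $x(b)$. It is the unique minimizer of $\sum_e\int_0^{x_e}(g_e(z)+b_e)\,dz$ over $Q$. A vector $x\in Q$ equals $x(b)$ if and only if $x\in F(g(x)+b)$.*

The total cost of the equilibrium is
$$K(b)=x(b)\cdot\bigl(g(x(b))+b\bigr)=h\bigl(g(x(b))+b\bigr).$$
Since $Q$ is compact and the minimizer is unique, $x(\cdot)$ and $K$ are continuous.

An *instance* of the signaling problem consists of a game, a finite set $\Theta$ of states, offsets $b^\theta\ge0$ for $\theta\in\Theta$, and a prior $\mu^*$ on $\Theta$. A *signaling scheme* $\Phi$ specifies the joint probability $\varphi_{\theta,\sigma}$ of state $\theta$ and signal $\sigma$, where $\sum_\sigma\varphi_{\theta,\sigma}=\mu^*_\theta$. A signal with probability $\varphi_\sigma=\sum_\theta\varphi_{\theta,\sigma}>0$ induces the belief $\mu_{\theta,\sigma}=\varphi_{\theta,\sigma}/\varphi_\sigma$. The agents then form the equilibrium for the expected offsets, so the scheme has cost
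$$C(\Phi)=\sum_\sigma\varphi_\sigma\,K\Bigl(\sum_\theta\mu_{\theta,\sigma}b^\theta\Bigr).$$
Full information revelation and the scheme that sends no signal have costs
$$C(\Phi_{\rm FI})=\sum_\theta\mu^*_\theta K(b^\theta),\qquad C(\Phi_{\rm NO})=K\Bigl(\sum_\theta\mu^*_\theta b^\theta\Bigr).$$

**Definition 1.** A game is *transparent* if $\Phi_{\rm FI}$ minimizes $C$ for all finite state sets, offsets, and priors.

**Example 1** (Griesbach et al. 2022)**.** One unit of flow uses two parallel edges, each with delay $x^2$. The offsets are $(0,1)$ or $(1,0)$ with equal probability. Informed agents all take the edge with offset $0$ and pay $1$. Uninformed agents split evenly and pay $3/4$. The game is not transparent. ∎

## 3 Structural Properties

We begin with a criterion for transparency that mentions neither states nor offsets.

**Theorem 1.** *For every game, the following are equivalent.*

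- *(a) The game is transparent.*
- *(b) $C(\Phi_{\rm FI})\le C(\Phi_{\rm NO})$ in all instances with two equally likely states.*
- *(c) $K$ is concave on $\mathbb R^E_{\ge0}$.*
- *(d) For every $q>0$ and $y\in F(q)$, there is $w\in F(q)$ such that $w\cdot g(x)\le w\cdot g(y)$ for all $x\in F(q)$.*

The vector $w$ is a supergradient of $K$ at offsets whose equilibrium is $y$. The main point is that concavity forces this supergradient to be a feasible load vector on the same face as $y$. Appendix A contains the proof.

For linear delays, the vector $w$ can be identified explicitly.

**Corollary 1.** *A game with delays $g_e(x)=a_ex$ is transparent if and only if, for every $q>0$, the minimizer of $\sum_ea_ev_e^2$ over the affine hull of $F(q)$ lies in $F(q)$.*

*Proof.* A point $w$ of the affine hull is the minimizer if and only if the linear function $x\mapsto\sum_ea_ew_ex_e=w\cdot g(x)$ is constant on $F(q)$. Hence a minimizer in $F(q)$ satisfies (d) for every $y$. Conversely, apply (d) with $y$ in the relative interior of $F(q)$. A linear function that is maximal at such a point is constant on $F(q)$, so $w$ is the minimizer. ∎

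**Example 2.** Consider the Braess network with edges $e_1=(s,u)$, $e_2=(u,t)$, $e_3=(s,v)$, $e_4=(v,t)$, $e_5=(u,v)$, and linear delays with slopes $a_1,\dots,a_5>0$. The polytope $Q$ is a triangle and equals $F((1,2,2,1,1))$.

Its vertices pass the test of Corollary 1 trivially. So do its sides, since the minimizer for two paths $S,T$ splits the demand in the ratio $a(T\setminus S):a(S\setminus T)$. For $Q$ itself, the minimizer is the electrical flow with resistances $a_e$. This flow is non-negative on the four outer edges. By the Wheatstone bridge formula, its value on $e_5$ has the sign of $a_2a_3-a_1a_4$. Thus the game is transparent if and only if $a_1a_4\le a_2a_3$. ∎

**Example 3.** A commodity with unit demand chooses any two of three resources, which have linear delays with slopes $1,3,3$. Then $Q=F((1,1,1))$, and its affine hull is the plane $v_1+v_2+v_3=2$. The minimizer is $(6/5,2/5,2/5)\notin Q$. So the game is not transparent, although its strategies are the bases of a matroid. ∎

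## 4 Full Information Revelation

For a set family $\mathcal H$, let $E(\mathcal H)$ be the union of its members. If $E(\mathcal H_1)\cap E(\mathcal H_2)=\emptyset$, the *parallel composition* of the two families is $\mathcal H_1\cup\mathcal H_2$. Their *serial composition* is
$$\mathcal H_1\otimes\mathcal H_2=\{S_1\cup S_2:S_1\in\mathcal H_1,\ S_2\in\mathcal H_2\}.$$
A family is *series-parallel* if these operations produce it from families of the form $\{\{e\}\}$. Equivalently, it is the family of $s$–$t$ paths of some directed two-terminal series-parallel graph.

A *block* is a family $\{\{e\}\}$ or a parallel composition of two series-parallel families. Every series-parallel family is a serial composition of one or more blocks.

**Definition 2.** A structure is *aligned series-parallel* if there are blocks $\mathcal H_1,\dots,\mathcal H_k$ with pairwise disjoint sets $E(\mathcal H_\ell)$, and non-empty sets $J_i\subseteq\{1,\dots,k\}$, such that $\mathcal S_i=\bigotimes_{\ell\in J_i}\mathcal H_\ell$ for all $i\in R$.

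We may assume that every block is used. Block $\ell$ then carries the demand $\hat d_\ell=\sum_{i:\ell\in J_i}d_i>0$, and $Q$ is the product of the load polytopes of the single-commodity games $(\mathcal H_\ell,\hat d_\ell,g)$. By Proposition 1, the equilibrium is determined separately in each block. If $K_\ell$ is the equilibrium cost of block $\ell$, then
$$K=\sum_{\ell=1}^kK_\ell,\qquad\text{and each agent of commodity $i$ pays }\sum_{\ell\in J_i}K_\ell/\hat d_\ell.\tag{1}$$
It therefore suffices to prove our positive results for one commodity. Both use the following reference flow, which for $p=1$ is the electrical flow on the support of $y$.

**Lemma 1.** *Consider one commodity whose strategy set is series-parallel. Let $y\in Q$ have support $A=\{e:y_e>0\}$, let $p\ge1$, and let $r_e>0$ for $e\in A$. There is $w\in Q$ with support $A$ and the following properties.*

- *(i) Set $\gamma_e=r_ew_e^p$ for $e\in A$ and $\gamma_e=0$ otherwise. Then $\gamma\cdot x\le\gamma\cdot y=\gamma\cdot w$ for all $x\in Q$.*
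- *(ii) If $q\ge0$ and $y\in F(q)$, then $w\in F(q)$.*

*Proof.* We construct $w$ and a number $\Gamma>0$ such that $\gamma(S)\le\Gamma$ for every strategy $S$, with equality if $S\subseteq A$. This gives (i), because $y$ and $w$ are composed of strategies contained in $A$. We use induction on the composition. A single resource is trivial.

For a serial composition, combine the vectors of the two parts and add their values of $\Gamma$.

For a parallel composition, suppose first that $y$ vanishes on one part. Take $w$ and $\Gamma$ from the other part. The strategies of the unused part have $\gamma(S)=0$ and are not contained in $A$. If $y$ uses both parts, induction gives $(w^1,\Gamma_1)$ and $(w^2,\Gamma_2)$. Scaling $w^j$ by $t>0$ scales $\Gamma_j$ by $t^p$. We can thus scale the two vectors so that $\Gamma_1=\Gamma_2$ and their flow values add up to the demand. Their sum is the desired $w$.

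For (ii), view the strategies as the paths of a series-parallel graph, and let $\pi_v$ be the $q$-distance from $s$ to $v$. Every edge $e=(u,v)\in A$ lies on a shortest $s$–$t$ path, so $q_e=\pi_v-\pi_u$. Hence every $s$–$t$ path within $A$ is shortest. ∎

**Theorem 2.** *If the structure is aligned series-parallel and all delay functions are concave, then the game is transparent. Moreover, full information revelation minimizes the expected cost of every commodity.*

*Proof.* By (1), it suffices to verify condition (d) of Theorem 1 for a single block. Let $q>0$ and $y\in F(q)$. For $e$ in the support $A$ of $y$, let $r_e$ be a supergradient of $g_e$ at $y_e$. It exists because $y_e>0$, and it is positive because $g_e$ is strictly increasing. Lemma 1 with $p=1$ gives $w\in F(q)$ such that, for all $x\in Q$,
$$w\cdot\bigl(g(x)-g(y)\bigr)\le\sum_{e\in A}w_er_e(x_e-y_e)=\gamma\cdot(x-y)\le0.\qquad∎$$

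We next show that both hypotheses are necessary. Let $\mathcal G$ be a non-empty set of delay functions that is closed under multiplication by positive constants. Lemmas 2–4 make the following assumption.

> **(T)** Some commodity has at least two strategies, and $(\mathcal S,d,g)$ is transparent for all $d>0$ and $g\in\mathcal G^E$.

The first two lemmas follow from Theorem 1(d) by letting all demands but one tend to zero. The first uses a face spanned by two strategies, and the second differentiates at an interior point of a face. Both are proved in Appendix B.

**Lemma 2.** *Under (T), every function in $\mathcal G$ is concave.*

**Lemma 3.** *Under (T), let $a,q\in\mathbb R^E_{>0}$ and $i\in R$. There is $w\in F_i(q)$ such that, for $\gamma=(a_ew_e)_{e\in E}$ and each $j\in R$, the value $\gamma(T)$ is the same for all $T\in\mathcal S_j(q)$.*

We now turn Lemma 3 into a combinatorial condition. A *cut* of a family is an inclusion-minimal set that meets all of its members.

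> **(C)** For all $i,j\in R$ and every cut $B$ of $\mathcal S_i$, the number $|B\cap T|$ is the same for all $T\in\mathcal S_j$.

**Lemma 4.** *Assumption (T) implies (C).*

*Proof.* Fix $i,j\in R$. For $a>0$, let $w^a$ be the unique minimizer of $\sum_ea_ev_e^2$ over $P_i$, and let $\gamma^a=(a_ew^a_e)_{e\in E}$. We first show that $\gamma^a(T)$ is the same for all $T\in\mathcal S_j$.

Let $T\in\mathcal S_j$. Some $q>0$ has $T\in\mathcal S_j(q)$: put small weights on $T$ and weight $1$ elsewhere. Among all such $q$, choose one that maximizes $\sum_{m\in R}|\mathcal S_m(q)|$. Take $w$ and $\gamma$ from Lemma 3, and let $\Gamma_m$ be the common value of $\gamma$ on $\mathcal S_m(q)$. We claim that
$$\gamma(S)\ge\Gamma_m\qquad\text{for all }m\in R\text{ and }S\in\mathcal S_m.\tag{2}$$
Suppose not. Every violating pair $(m,S)$ has $S\notin\mathcal S_m(q)$, so the ratio
$$\frac{q(S)-\min_{S'\in\mathcal S_m}q(S')}{\Gamma_m-\gamma(S)}$$
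is positive. Let $t$ be the least of these ratios. Under the positive weights $q+t\gamma$, all previously cheapest strategies remain cheapest, and at least one more joins them. This contradicts the choice of $q$ and proves (2).

For $m=i$, inequality (2) says that $w$ minimizes $\gamma\cdot v$ over $P_i$. This is the optimality condition for $w^a$, so $w=w^a$ and $\gamma=\gamma^a$. For $m=j$, it says that $T$ minimizes $\gamma^a$ over $\mathcal S_j$. As $T$ was arbitrary, $\gamma^a$ is constant on $\mathcal S_j$.

Now let $B$ be a cut of $\mathcal S_i$ and $n=|B|$. Set $a_e=1$ on $B$ and $a_e=\varepsilon$ elsewhere. By minimality of $B$, each $e\in B$ has a strategy $S_e\in\mathcal S_i$ with $S_e\cap B=\{e\}$. Comparing $w^a$ with $\frac1n\sum_{e\in B}\chi_{S_e}$ gives $\sum_{e\in B}(w^a_e)^2\le1/n+\varepsilon|E|$. Since $B$ meets every strategy of $i$, we also have $\sum_{e\in B}w^a_e\ge1$. Together these yield
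$$\sum_{e\in B}\bigl(w^a_e-1/n\bigr)^2\le\varepsilon|E|.$$
Outside $B$ we have $0\le\gamma^a_e\le\varepsilon$. So $\gamma^a\to\chi_B/n$ as $\varepsilon\to0$, and $|B\cap T|$ is constant on $\mathcal S_j$. ∎

For $i=j$, the strategies $S_e$ show that the common number in (C) is $1$. This allows us to apply the following theorem, which is usually stated for the minterms and maxterms of a monotone Boolean function.

**Proposition 2** (Gurvich 1977; Karchmer et al. 1993)**.** *Let $\mathcal H$ be a non-empty family of non-empty subsets of a finite set, none of which contains another. Then $\mathcal H$ is series-parallel if and only if $|B\cap S|=1$ for every cut $B$ of $\mathcal H$ and every $S\in\mathcal H$.*

The cases $i\ne j$ of (C) force overlapping blocks to have the same cuts. This gives the next lemma, which is proved in Appendix B.

**Lemma 5.** *If (C) holds, then every $\mathcal S_i$ is series-parallel. However these families are written as serial compositions of blocks, any two of the blocks are equal or share no resource. In particular, $\mathcal S$ is aligned series-parallel.*

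This completes the characterization.

**Theorem 3.** *Let $\mathcal S$ be a structure in which some commodity has at least two inclusion-minimal strategies. Let $\mathcal G$ be a non-empty set of delay functions that is closed under multiplication by positive constants. Full information revelation is an optimal public signaling scheme for all demands, delays from $\mathcal G$, state-based offsets, and priors if and only if $\mathcal S$ is aligned series-parallel and every function in $\mathcal G$ is concave.*

*If the condition fails, then $C(\Phi_{\rm NO})<C(\Phi_{\rm FI})$ in some such instance with two equally likely states.*

*Proof.* Sufficiency is Theorem 2, and necessity follows from Lemmas 2, 4, and 5. The last statement follows from Theorem 1(b). ∎

In the excluded case, every commodity has a single strategy and all schemes have the same cost.

For networks, the condition can be read off the graph. Let $G_i$ be the subgraph formed by the edges that lie on simple $s_i$–$t_i$ paths. A series-parallel graph is a serial composition of graphs, each of which is a single edge or a parallel composition. We call these its *serial components*.

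**Proposition 3.** *A network structure is aligned series-parallel if and only if every $G_i$ is series-parallel with terminals $s_i,t_i$, and any two serial components of these graphs are equal or edge-disjoint.*

The proof is in Appendix B. With one commodity and $\mathcal G=\{x\mapsto ax:a>0\}$, Theorem 3 and Proposition 3 give the characterization of Griesbach et al. (2022).

## 5 Approximating Optimal Signaling Schemes

In this section, all delay functions are polynomials with non-negative coefficients and degree at most $p$, for an integer $p\ge2$. Define
$$\beta_p=\max_{s\ge0}\,(s-s^p)=(p-1)\,p^{-p/(p-1)},\qquad\alpha_{p-1}=\frac1{1-\beta_p}.$$
The number $\alpha_{p-1}$ is the price of anarchy for degree $p-1$ (Roughgarden 2003).

The proof of Theorem 2 bounded each delay function from above by a tangent. For polynomials we use the following inequality instead, which is proved in Appendix C.

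**Lemma 6.** *Let $f$ be a polynomial delay function with non-negative coefficients and degree at most $p$. For real numbers $x\ge0$ and $y,w>0$, and for $\gamma=f(y)(w/y)^p$, we have*
$$w\bigl(f(x)-f(y)\bigr)\le\beta_p\,xf(x)+\gamma\bigl(x-py+(p-1)w\bigr).$$

Let $D(b)=x(b)\cdot g(x(b))$ be the part of the equilibrium cost that is caused by congestion. Since offsets are non-negative, $D(b)\le K(b)$.

**Theorem 4.** *Let the structure be aligned series-parallel, and let the delay functions be polynomials with non-negative coefficients and degree at most $p$, where $p\ge2$. For every instance and every public signaling scheme $\Phi$,*
$$C(\Phi_{\rm FI})\le C(\Phi)+\beta_p\sum_\theta\mu^*_\theta D(b^\theta),\qquad\text{and hence}\qquad C(\Phi_{\rm FI})\le\alpha_{p-1}\,C(\Phi).$$
*The factor $\alpha_{p-1}$ also holds for the expected cost of each commodity. It is best possible, even for one commodity on parallel edges that all have delay $x^p$.*

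*Proof.* By (1), it suffices to prove the upper bounds for a single block. Fix a signal $\sigma$, and let $\bar b=\sum_\theta\mu_{\theta,\sigma}b^\theta$ and $y=x(\bar b)$. Apply Lemma 1 with $r_e=g_e(y_e)/y_e^p$ on the support $A$ of $y$. By part (ii),
$$w\cdot\bigl(g(y)+\bar b\bigr)=K(\bar b).\tag{3}$$
For any $x\in Q$, summing Lemma 6 over $e\in A$ gives
$$w\cdot\bigl(g(x)-g(y)\bigr)\le\beta_p\,x\cdot g(x)+\gamma\cdot\bigl(x-py+(p-1)w\bigr).$$
By part (i), the last term equals $\gamma\cdot(x-y)$ and is at most $0$.

Now take $x=x(b^\theta)$. Since $w\in Q$, we get
$$K(b^\theta)=h\bigl(g(x)+b^\theta\bigr)\le w\cdot\bigl(g(x)+b^\theta\bigr)\le w\cdot\bigl(g(y)+b^\theta\bigr)+\beta_pD(b^\theta).$$
The vectors $w$ and $y$ do not depend on $\theta$. Averaging over the belief and using (3) yields
$$\sum_\theta\mu_{\theta,\sigma}K(b^\theta)\le K(\bar b)+\beta_p\sum_\theta\mu_{\theta,\sigma}D(b^\theta).$$
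Multiplying by $\varphi_\sigma$ and summing over $\sigma$ proves the first inequality. The second follows from $D\le K$.

For the lower bound, take $n$ parallel edges with delay $x^p$ and an integer demand $k$ with $1\le k<n$. There are $n$ equally likely states. In state $\theta$, the edges $\theta+1,\dots,\theta+k$ (modulo $n$) have offset $0$, and all others have offset $1$.

Under full revelation, each edge with offset $0$ carries one unit and every agent pays $1$. Without a signal, every edge has load $s=k/n$ and expected offset $1-s$. Therefore
$$\frac{C(\Phi_{\rm FI})}{C(\Phi_{\rm NO})}=\frac1{1-(s-s^p)}.$$
This tends to $\alpha_{p-1}$ as $k/n\to p^{-1/(p-1)}$. ∎

For $p=2$ the factor is $4/3$, so Example 1 is a worst case among all aligned series-parallel structures. The additive bound is stronger when congestion is moderate. With BPR costs, if congestion causes at most a tenth of the expected cost under full revelation, the loss is below $5\%$.

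## 6 Discussion

With state-based offsets, the optimality of full revelation separates into a condition on the delay functions and a condition on the strategy sets. When the second condition holds, the loss under polynomial delays is the price of anarchy of one degree less.

Our positive results also allow the state to scale all delays by a common factor. Suppose that $c_e^\theta(x)=\rho_\theta g_e(x)+b_e^\theta$ with $\rho_\theta>0$. Dividing all expected costs by the same number leaves the equilibrium unchanged, so a signal $\sigma$ contributes
$$\Bigl(\sum_\theta\varphi_{\theta,\sigma}\rho_\theta\Bigr)\,K\!\left(\frac{\sum_\theta\varphi_{\theta,\sigma}b^\theta}{\sum_\theta\varphi_{\theta,\sigma}\rho_\theta}\right)$$
to the cost. Up to a normalizing constant, this is an instance of our model with offsets $b^\theta/\rho_\theta$ and a prior proportional to $\rho_\theta\mu^*_\theta$. Theorem 2 and the factor in Theorem 4 therefore carry over.

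This covers the unknown-demand model of Griesbach et al. (2024) with delays $a_ex^p$ of a common degree, even when the offsets are uncertain as well. If a fraction $\kappa_\theta$ of the agents is active in state $\theta$, then $\rho_\theta=\kappa_\theta^{p+1}$ and the offsets are multiplied by $\kappa_\theta$. Arbitrary state-based slopes are not covered, and Griesbach et al. (2022) show that full revelation can then fail on two parallel edges.

We leave open the exact loss for general classes of non-concave delays, and the complexity of testing the criterion of Corollary 1 in a given network.

# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Theorem 1

Statement (a) clearly implies (b). Statement (b) says that $K$ is midpoint concave, which gives (c) by continuity. Jensen's inequality, applied to each belief, shows that (c) implies (a).

**(c) implies (d).** Let $q>0$ and $y\in F(q)$. Scaling $q$ does not change $F(q)$, so we may assume that $q>2g(x)$ for all $x\in Q$.

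By Proposition 1, if $x\in F(q')$ and $q'\ge g(x)$, then $x$ is the equilibrium for the offsets $q'-g(x)$. Hence $K(q'-g(x))=h(q')$. Let $w$ be a supergradient of $K$ at the interior point $q-g(y)$. For all $q'$ and $x\in F(q')$ with $q'\ge g(x)$, the supergradient inequality reads
$$h(q')-w\cdot q'\le h(q)-w\cdot q+w\cdot\bigl(g(y)-g(x)\bigr).\tag{4}$$
We use (4) in three ways.

- Taking $q'=q$ gives $w\cdot g(x)\le w\cdot g(y)$ for all $x\in F(q)$.
- Taking $x=y$ and $q'\in\{q/2,2q\}$ gives $w\cdot q=h(q)$.
- For $r>0$, take a fixed $x\in F(r)$ and $q'=tr$. Dividing by $t$ and letting $t\to\infty$ gives $w\cdot r\ge h(r)$. By continuity, this holds for all $r\ge0$.

By the separation theorem, the third statement implies $w\in Q+\mathbb R^E_{\ge0}$. Write $w=v+u$ with $v\in Q$ and $u\ge0$. The second statement gives $h(q)=q\cdot v+q\cdot u\ge h(q)+q\cdot u$. Since $q>0$, we get $u=0$, and so $w\in F(q)$.

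**(d) implies (c).** Let $b>0$, $y=x(b)$, and $q=g(y)+b$, and take $w$ from (d). If $b'$ is close to $b$, then $q'=g(x(b'))+b'$ is close to $q$. A strategy that is not cheapest under $q$ is then not cheapest under $q'$, so $x(b')\in F(q')\subseteq F(q)$. Consequently,
$$K(b')=h(q')\le w\cdot\bigl(g(x(b'))+b'\bigr)\le w\cdot\bigl(g(y)+b'\bigr)=K(b)+w\cdot(b'-b).\tag{5}$$

Suppose that $K$ is not concave on the open orthant. Then there are $b^0,b^1>0$ such that the continuous function
$$\xi(t)=K\bigl((1-t)b^0+tb^1\bigr)-(1-t)K(b^0)-tK(b^1)$$
has a negative minimum on $[0,1]$. Its largest minimizer $t_0$ lies in $(0,1)$, and $\xi(t_0-\delta)+\xi(t_0+\delta)>2\xi(t_0)$ for all small $\delta>0$. This contradicts (5) at $b=(1-t_0)b^0+t_0b^1$. So $K$ is concave on the open orthant, and by continuity on its closure. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Lemma 2

Let commodity $i$ have at least two strategies. We first find $q>0$ with $|\mathcal S_i(q)|=2$. The sets $\{q>0:\mathcal S_i(q)=\{S\}\}$ for $S\in\mathcal S_i$ are open, disjoint, and non-empty. They cannot cover the connected open orthant, so some $q>0$ has $|\mathcal S_i(q)|\ge2$.

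The polytope $F_i(q)$ then has an edge, which is the set of minimizers over $F_i(q)$ of some linear function $v\mapsto r\cdot v$. Replace $q$ by $q+\varepsilon r$ for a small $\varepsilon>0$. Then $q$ is still positive and $F_i(q)$ is this edge. No three distinct $0/1$ vectors are collinear, so $\mathcal S_i(q)=\{S,T\}$ for two strategies $S\ne T$.

Let $f\in\mathcal G$ and $0\le u<v$. Both $S\setminus T$ and $T\setminus S$ are non-empty. Set $g_e=f/|S\setminus T|$ on $S\setminus T$, set $g_e=f/|T\setminus S|$ on $T\setminus S$, and set $g_e=f$ elsewhere. Let $d_i=u+v$ and $d_j=\delta>0$ for $j\ne i$. Fix $z\in\sum_{j\ne i}F_j(q)$. The face $F(q)$ contains the three points
$$y=\tfrac{u+v}2(\chi_S+\chi_T)+\delta z,\qquad x'=u\chi_S+v\chi_T+\delta z,\qquad x''=v\chi_S+u\chi_T+\delta z.$$
Theorem 1(d) gives $w^\delta\in F(q)$ with
$$w^\delta\cdot\bigl(g(x')+g(x'')-2g(y)\bigr)\le0.\tag{6}$$

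Let $\delta\to0$ along a sequence for which $w^\delta$ converges. The limit is $\omega\chi_S+(u+v-\omega)\chi_T$ for some $\omega$. Put $\Delta=f(u)+f(v)-2f(\frac{u+v}2)$. The second factor in (6) converges to $\Delta/|S\setminus T|$ on $S\setminus T$, to $\Delta/|T\setminus S|$ on $T\setminus S$, and to $0$ elsewhere. Thus $(u+v)\Delta\le0$. The continuous function $f$ is midpoint concave, and hence concave. ∎

### B.2 Proof of Lemma 3

Fix $f\in\mathcal G$. It is strictly increasing and, by Lemma 2, concave. It therefore has a positive derivative at all but countably many points of $(0,\infty)$.

Let $z^j$ be the average of the vectors $\chi_T$ over $T\in\mathcal S_j(q)$. For $\delta>0$, choose $t>0$ such that $f$ is differentiable at every positive coordinate of
$$y=t\Bigl(z^i+\delta\sum_{j\ne i}z^j\Bigr).$$
This excludes only countably many values of $t$. Let $d_i=t$ and $d_j=t\delta$ for $j\ne i$, so that $y\in F(q)$. Set $g_e=\frac{a_e}{f'(y_e)}f$ if $y_e>0$, and $g_e=f$ otherwise. By Theorem 1(d), there is $\tilde w\in F(q)$ such that $y$ maximizes $x\mapsto\tilde w\cdot g(x)$ on $F(q)$.

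Let $j\in R$ and $T,T'\in\mathcal S_j(q)$. For small $|\varepsilon|$, the point $y+\varepsilon(\chi_T-\chi_{T'})$ lies in $F(q)$. It differs from $y$ only in coordinates with $y_e>0$, and there $g_e'(y_e)=a_e$. The derivative of $\tilde w\cdot g$ along this line vanishes at $\varepsilon=0$, so
$$\sum_{e\in T}a_e\tilde w_e=\sum_{e\in T'}a_e\tilde w_e.$$
These linear equations are homogeneous and do not depend on $\delta$ or $t$. They also hold for $\tilde w/t\in F_i(q)+\delta\sum_{j\ne i}F_j(q)$. As $\delta\to0$, these vectors have an accumulation point $w\in F_i(q)$, which satisfies the same equations. ∎

### B.3 Proof of Lemma 5

By (C) with $i=j$ and Proposition 2, every $\mathcal S_i$ is series-parallel.

The cuts of $\mathcal H_1\otimes\mathcal H_2$ are the cuts of $\mathcal H_1$ together with those of $\mathcal H_2$. The cuts of $\mathcal H_1\cup\mathcal H_2$ are the unions of one cut of each part. By induction, every resource of a series-parallel family lies in some cut.

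Let $\mathcal X$ be a block of $\mathcal S_i$ and $\mathcal Y$ a block of $\mathcal S_j$.

**Step 1: A cut $B$ of $\mathcal X$ that meets $E(\mathcal Y)$ meets every member of $\mathcal Y$.** The set $B$ is a cut of $\mathcal S_i$. Fix a member of each other block of $\mathcal S_j$. Condition (C) then shows that $|B\cap T|$ is the same for all $T\in\mathcal Y$, and by assumption it is positive for some $T$. The same statement holds with $\mathcal X$ and $\mathcal Y$ exchanged.

**Step 2: Such a set $B$ is a cut of $\mathcal Y$, so $B\subseteq E(\mathcal Y)$.** By Step 1, $B$ contains a cut $B'$ of $\mathcal Y$. Since $\emptyset\ne B'\subseteq E(\mathcal X)$, Step 1 also shows that $B'$ meets every member of $\mathcal X$. Minimality of $B$ gives $B'=B$.

**Step 3: If $\mathcal X$ and $\mathcal Y$ share a resource, then $\mathcal X=\mathcal Y$.** Some cut $B$ of $\mathcal X$ contains the shared resource, so $B\subseteq E(\mathcal Y)$ by Step 2. If $\mathcal X=\{\{e\}\}$, then $B$ is its only cut.

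Otherwise, $\mathcal X$ is a parallel composition $\mathcal X_1\cup\mathcal X_2$, and $B=B_1\cup B_2$ accordingly. Let $B_1'\cup B_2'$ be any cut of $\mathcal X$. The cut $B_1\cup B_2'$ meets $E(\mathcal Y)$, so $B_2'\subseteq E(\mathcal Y)$ by Step 2. Hence $B_1'\cup B_2'$ meets $E(\mathcal Y)$ as well.

In both cases, Step 2 shows that every cut of $\mathcal X$ is a cut of $\mathcal Y$. By symmetry, the two blocks have the same cuts. A family in which no member contains another consists of the minimal sets that meet all of its cuts (Edmonds and Fulkerson 1970). Therefore $\mathcal X=\mathcal Y$. ∎

### B.4 Proof of Proposition 3

The paths through a serial component form a block. The terminals of the component are its unique source and sink, so its edge set determines this block. The graph condition thus implies that the structure is aligned series-parallel.

Conversely, let the structure be aligned series-parallel. Apply the construction in the proof of Lemma 1 to $\mathcal S_i$ alone, with $y$ positive on all edges of $G_i$. It yields positive edge lengths under which all simple $s_i$–$t_i$ paths are equally long. Every edge of $G_i$ then lies on a shortest path, so the distance from $s_i$ strictly increases along it. Hence $G_i$ is acyclic.

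An acyclic directed multigraph with a unique source and a unique sink is series-parallel unless it contains a subdivision of the Braess network (Duffin 1965; Valdes et al. 1982). Suppose that $G_i$ contains such a subdivision. Join $s_i$ to its source and its sink to $t_i$ by paths. By acyclicity, the resulting subgraph $G'$ has exactly three $s_i$–$t_i$ paths.

In the notation of Example 2, choose an edge $e$ on the subdivided $e_1$ and an edge $e'$ on the subdivided $e_4$. The set consisting of $e$, $e'$, and all edges outside $G'$ meets every strategy of $i$, so it contains a cut. The two outer paths of $G'$ force this cut to contain both $e$ and $e'$. The third path then meets it twice, which contradicts Proposition 2. So every $G_i$ is series-parallel.

Finally, the structure satisfies (C). Indeed, a cut of $\mathcal S_i$ is a cut of some block $\mathcal H_\ell$. It meets each strategy of commodity $j$ once if $\ell\in J_j$, and not at all otherwise. Lemma 5, applied to the blocks given by the serial components, shows that these components are equal or edge-disjoint. ∎

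## C Deferred Proofs from Section 5

### C.1 Proof of Lemma 6

Write $\beta=\beta_p$, and set $t=x/w$, $z=y/w$, and $u=f(x)/\gamma$. Then $f(y)/\gamma=z^p$. All monomials of $f$ have degree between $1$ and $p$, so $f(x)\le f(y)\max\{x/y,(x/y)^p\}$. This gives
$$0\le u\le\max\{tz^{p-1},\,t^p\}.$$
After division by $w\gamma$, the claim becomes
$$u(1-\beta t)-t\le\psi(z),\qquad\text{where }\psi(z)=z^p-pz+p-1.\tag{7}$$
By convexity of $z^p$, we have $\psi\ge0$. If $t=0$ or $\beta t\ge1$, the left side of (7) is at most $0$. Otherwise it increases with $u$, and it suffices to check $u=t^p$ and $u=tz^{p-1}$.

**First case: $u=t^p$.** With $s=1/t$, the left side of (7) equals $t^{p+1}(s-s^p-\beta)$. This is at most $0$ by the definition of $\beta$.

**Second case: $u=tZ$ with $Z=z^{p-1}$.** The left side equals $t(Z-1)-\beta Zt^2$, which is at most $0$ if $z\le1$. Let $z>1$. Since $p\le2^{p-1}$, we have
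$$\beta=\frac{p-1}{p}\,p^{-1/(p-1)}\ge\frac{p-1}{2p}.$$
Maximizing over $t$ therefore gives
$$t(Z-1)-\beta Zt^2\le\frac{(Z-1)^2}{4\beta Z}\le\frac{p}{2(p-1)}\Bigl(Z-2+\frac1Z\Bigr)=:\eta(z).$$
We have $\eta(1)=\psi(1)=0$, and for $z\ge1$,
$$\eta'(z)=p(Z-1)\,\frac{Z+1}{2zZ}\le p(Z-1)=\psi'(z).$$
Thus $\eta(z)\le\psi(z)$, which proves (7). ∎
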